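# Transversality Conditions for Stochastic Problems without Summable Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kamihigashi's theorem on necessity of the standard transversality condition requires a summable bound on the marginal losses from scaling down the optimal path. We prove a more general theorem in which a loss counts only until a favorable shock makes up for the missing stock. We then determine how far summability can be relaxed when an i.i.d. shock raises returns and substitutes for the stock at a bounded rate, and the random part of optimal lifetime utility converges in $L^p$. Let $p>1$ and measure losses in $L^r$, $r>1$. A nonsummable bound tending to zero suffices for all such problems iff the shock distribution is not singular. A positive constant bound suffices iff the distribution is absolutely continuous. An exponentially growing bound suffices iff an explicit density condition holds. For $p=1$, the bound can be dropped iff the distribution has bounded hazard and reverse hazard rates. These results require neither concavity nor continuity of returns. We apply them to models with capital quality shocks and to stochastic growth.

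*Keywords:* Transversality condition, stochastic reduced-form model, nonconcave optimization, likelihood ratio, stochastic growth.

*JEL Classification Numbers:* C61, D90, O41

## 1 Introduction

It has been known since Halkin (1974) that an optimal path can violate the transversality condition (TVC). Some hypothesis is therefore needed to obtain the standard TVC (STVC), which requires the shadow value of the optimal stock to vanish in the long run.

For deterministic problems, Weitzman (1973) and Ekeland and Scheinkman (1986) provide such hypotheses. Zilcha (1976) obtains a stochastic version of Weitzman's result. Kamihigashi (2001a; 2001b, Theorems 2.2 and 3.2) unifies this literature. His theorem says that the STVC is necessary if the expected loss in period $t$ from scaling down the optimal path, per unit of scaling, is bounded by a summable sequence $\{b_t\}$.

Later work treats particular models or other forms of the problem. Kamihigashi (2005) covers stochastic growth with bounded or logarithmic utility, and with other CRRA utility functions when lifetime utility is finite. Mitra and Roy (2017) derive the STVC for continuous Ramsey–Euler policies in the canonical one-sector model. Cai and Nitta (2012) treat higher-order problems under uniform convergence assumptions. Bosi, Desmarchelier, and Pham (2026) verify Kamihigashi's hypothesis in continuous-time models. Khlopin (2019) avoids asymptotic assumptions in deterministic control, but obtains a different boundary condition.

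This paper shows that shocks can take the place of summability. Theorem 2.1 contains Kamihigashi's discrete-time theorem as a special case. Theorem 3.1, the main result, concerns problems with three properties:

- Returns are nondecreasing in an i.i.d. shock.
- A small proportional loss of stock is no worse than a comparably small fall in the shock.
- The random part of optimal lifetime utility converges in $L^p$, $p>1$.

With losses bounded in $L^r$, $r>1$, the theorem decides whether the STVC is necessary for every shock distribution and every nonnegative $\{b_t\}$ of at most exponential growth.

| Bound $\{b_t\}$ | The STVC is necessary for all such problems iff the shock distribution is |
|---|---|
| summable (Kamihigashi's case) | arbitrary |
| not summable, tending to zero | not singular |
| bounded, not tending to zero | absolutely continuous |
| unbounded, at most exponential | $p$-regular (for $p=\infty$: has a bounded density) |

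Theorem 3.2 gives conditions under which no bound is needed. Theorem 3.3 shows that for concave problems the second row extends to all nondegenerate distributions.

The proofs use a different perturbation from the usual one. After reducing the stock, the agent follows the scaled-down path only until a favorable shock arrives. She then acts as if she had the optimal stock and had received a slightly worse shock. This imitation changes the probabilities of the optimal returns, so its cost is controlled by the riskiness of lifetime utility. Optimality is then used a second time, to restrict the imitation to the event on which it succeeds.

Several ingredients are borrowed. Blume, Easley, and O'Hara (1982) and Nishimura, Rudnicki, and Stachurski (2006) use smooth shocks to obtain regularity of value functions. Moving a perturbation into the probability measure is the likelihood ratio method (Glynn, 1990), and waiting for a suitable shock is a coupling argument (Lindvall, 1992). Our estimate of the cost of imitation is of the type of Chapman and Robbins (1951). Sugaya and Wolitzky (2023) use a related estimate to bound deviation gains in repeated games. For $p=2$, our density condition corresponds to finiteness of the information quantity of Feng, Kao, Xu, and Samworth (2024). To our knowledge, the resulting TVC theorems and their converses are new.

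Section 2 states the general theorem, and Section 3 the exact conditions. Section 4 contains applications and Section 5 concludes. Proofs are in Appendix A.

## 2 The General Case

Let $(\Omega_0,\mathcal G,P_0)$ be a probability space with a filtration $\{\mathcal G_t\}$. Let $\mu$ be a probability measure on an interval $\Xi\subset\mathbb R$, possibly a single point. Set $\Omega=\Omega_0\times\Xi^{\mathbb N}$ and $P=P_0\otimes\mu^{\mathbb N}$, and write $\omega=(\omega_0,\xi_1,\xi_2,\dots)$. Thus one i.i.d. shock is singled out, and all other uncertainty is placed in $\omega_0$. Let $\mathcal F_t$ be generated by $\mathcal G_t$ and $\xi_1,\dots,\xi_t$, without completion. The problem is

$$
\text{“}\max_{\{x_t\}}\ \sum_{t=0}^\infty Ev_t(x_t(\omega),x_{t+1}(\omega),\omega)\text{”}\quad\text{s.t.}\quad x_0=\bar x_0. \tag{2.1}
$$

Constraints are represented by the value $-\infty$. We usually suppress $\omega$, and we assign expectation $-\infty$ to a return whose negative part is not integrable.

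**Assumption 2.1.** For each $t\in\mathbb Z_+$:

(i) $B_t$ is a real vector space with a $\sigma$-field containing all singletons, and $\bar x_0:\Omega\to B_0$ is $\mathcal F_0$-measurable.

(ii) The $\mathcal F_t$-measurable functions into $B_{t+1}$ form a vector space.

(iii) $v_t:B_t\times B_{t+1}\times\Omega\to[-\infty,\infty)$, and $v_t(y,z)$ is $\mathcal F_t$-measurable whenever $y$ and $z$ are.

A path $\{x_t\}$ is *adapted* if $x_0=\bar x_0$ and each $x_{t+1}:\Omega\to B_{t+1}$ is $\mathcal F_t$-measurable. It is *feasible* if also $Ev_t(x_t,x_{t+1})>-\infty$ for all $t$. A feasible path $\{x_t^*\}$ is *optimal* if each $v_t^*\equiv v_t(x_t^*,x_{t+1}^*)$ is integrable and every feasible path satisfies

$$
\liminf_{T\uparrow\infty}\sum_{t=0}^T[Ev_t(x_t,x_{t+1})-Ev_t^*]\le0. \tag{2.2}
$$

This is weak maximality (Brock, 1970).

**Assumption 2.2.** $\{x_t^*\}$ is an optimal path.

Define the shadow value of the stock and, for $\epsilon\in(0,1)$, the random loss per unit of scaling:

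$$
q_t=\limsup_{\epsilon\downarrow0}\frac{Ev_t(x_t^*,(1-\epsilon)x_{t+1}^*)-Ev_t^*}{\epsilon},\qquad
w_t(\epsilon)=\frac{v_t^*-v_t((1-\epsilon)x_t^*,(1-\epsilon)x_{t+1}^*)}{\epsilon}.
$$

An upper bound on the expectation of a loss is understood to include integrability of its positive part. The STVC is

$$
\limsup_{t\uparrow\infty}q_t\le0. \tag{2.3}
$$

**Remark 2.1.** Suppose $v_t(x_t^*,\lambda x_{t+1}^*)$ is nonincreasing in $\lambda\in(0,1]$, with derivative $v_{t,2}x_{t+1}^*$ at $\lambda=1$. By Fatou's lemma, (2.3) implies the familiar condition $E[-v_{t,2}x_{t+1}^*]\to0$.

Fix $p\in[1,\infty]$. A prime on an exponent denotes its conjugate.

**Assumption 2.3.** Each $v_t(y,z,\omega)$ is nondecreasing in each of $\xi_1,\dots,\xi_t$.

**Assumption 2.4.** Each $v_t^*$ is in $L^p$, and $\sum_t(v_t^*-Ev_t^*)$ converges in $L^p$.

Assumption 2.3 allows shocks to have persistent effects. Assumption 2.4 concerns the optimal path only. It holds if $\sum_t\|v_t^*\|_p<\infty$, but it also allows expected lifetime utility to be infinite. It implies

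$$
R_t\equiv\sup_{T\ge t}\Big\|\sum_{j=t}^T(v_j^*-Ev_j^*)\Big\|_p\to0. \tag{2.4}
$$

For $\epsilon\in(0,1)$, an *$\epsilon$-offset* is a sequence $\{(\psi_t,A_t)\}_{t\in\mathbb N}$ with the following properties.

(a) $\psi_t:\Xi\to\Xi$ is Borel, and $\psi_t(a)\le a$ for all $a$.

(b) The distribution of $\psi_t(\xi_t)$ has a density $\ell_t\in L^{p'}(\mu)$ with respect to $\mu$.

(c) $A_t\in\mathcal F_t$ and, writing $\phi_t\omega$ for $\omega$ with $\xi_t$ replaced by $\psi_t(\xi_t)$,

$$
\forall\omega\in A_t,\ \forall z\in B_{t+1},\qquad v_t((1-\epsilon)x_t^*(\omega),z,\omega)\ge v_t(x_t^*(\omega),z,\phi_t\omega). \tag{2.5}
$$

On $A_t$, the reduced stock with the true shock is at least as good as the optimal stock with the lower shock. Offsets always exist, since $\psi_t$ may be the identity and $A_t$ may be empty. Let

$$
N_{s,s}=\Omega,\qquad N_{s,t}=\Omega\setminus(A_{s+1}\cup\dots\cup A_t)\quad(t>s).
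$$

This is the event that a reduction made in period $s$ has not been offset by period $t$.

**Theorem 2.1.** *Let Assumptions 2.1–2.4 hold, and let $s\in\mathbb Z_+$. For $t>s$, let $b_{s,t}\in\mathbb R$ and $J_{s,t}\ge0$, with $\sum_{t>s}J_{s,t}R_t<\infty$. Suppose that for every sufficiently small $\epsilon>0$, some $\epsilon$-offset satisfies, for all $t>s$,*

$$
E[1_{N_{s,t}}w_t(\epsilon)]\le b_{s,t}, \tag{2.6}
$$

$$
A_t\ne\emptyset\ \Rightarrow\ \|1_{N_{s,t-1}}\|_{p'}\Big(1+\frac{\|\ell_t-1\|_{p'}}{\epsilon}\Big)\le J_{s,t}. \tag{2.7}
$$

*Then*

$$
q_s\le\Lambda_s\equiv\limsup_{T\uparrow\infty}\sum_{t=s+1}^T(b_{s,t}+J_{s,t}R_t). \tag{2.8}
$$

*If every $v_t(\cdot,\cdot,\omega)$ is concave, a single $\epsilon\in(0,1)$ suffices. In particular, TVC (2.3) holds if these hypotheses hold for all $s$ and $\limsup_s\Lambda_s\le0$.*

To recover Kamihigashi (2001b, Theorem 2.2), let $\Omega$ be a single point, so that Assumptions 2.3 and 2.4 are vacuous. Take $A_t=\emptyset$, $J_{s,t}=0$, and $b_{s,t}=b_t$. Then $q_s\le\limsup_T\sum_{t=s+1}^Tb_t$, which gives both of his conclusions: $\liminf q_s\le0$ if the partial sums of $\{b_t\}$ are bounded above, and (2.3) if they converge in $[-\infty,\infty)$. His Theorem 3.2 follows by applying this result to spaces of random variables.

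When the sets $A_t$ are nonempty, (2.6) places no restriction on losses after the first offset. The scaled-down path need not even be feasible from then on.

## 3 The Case of Substitutable Shocks

From now on, $\Xi=\mathbb R$. Let $\omega-ae_t$ denote $\omega$ with $\xi_t$ replaced by $\xi_t-a$.

**Assumption 3.1.** There exist $\kappa>0$ and $\bar\epsilon\in(0,1)$ such that for each $t\in\mathbb N$, on an $\mathcal F_t$-set of probability one,

$$
\forall\epsilon\in(0,\bar\epsilon],\ \forall z\in B_{t+1},\qquad v_t((1-\epsilon)x_t^*(\omega),z,\omega)\ge v_t(x_t^*(\omega),z,\omega-\kappa\epsilon e_t). \tag{3.1}
$$

In words, the rate of substitution between the stock and the shock is bounded. Section 4 verifies this for capital quality shocks and productivity shocks.

Fix $r\in(1,\infty]$. Given $\{b_t\}\subset\mathbb R_+$, consider the condition

$$
\forall t\in\mathbb N,\ \forall\epsilon\in(0,\bar\epsilon],\qquad\|w_t(\epsilon)^+\|_r\le b_t. \tag{3.2}
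$$

We call $\{b_t\}$ *adequate for $\mu$* if TVC (2.3) holds for every problem with shock distribution $\mu$ and every path satisfying Assumptions 2.1–2.4 and 3.1 and condition (3.2).

Let $F$ be the distribution function of $\mu$. We call $\mu$ *$\infty$-regular* if it has a bounded density. For $p<\infty$, we call $\mu$ *$p$-regular* if it has a density $F'$ and

$$
F'(a)\le K(F(a))\quad\text{for almost all }a, \tag{3.3}
$$

where $K:[0,1]\to\mathbb R_+$ is some concave, absolutely continuous function with $K(0)=K(1)=0$ and $K'\in L^{p'}(0,1)$.

**Remark 3.1.** A distribution with a density is 1-regular iff $F'\le C\min\{F,1-F\}$ for some $C$, that is, iff its hazard and reverse hazard rates are bounded. Examples are the logistic, Laplace, and Student distributions. It is $p$-regular if $F'\le C[F(1-F)]^\alpha$ for some $\alpha\in(1/p,1]$. Hence normal distributions are $p$-regular for all $p>1$. Uniform distributions are $p$-regular only for $p=\infty$.

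**Theorem 3.1.** *Let $p,r\in(1,\infty]$ and $\{b_t\}\subset\mathbb R_+$.*

(i) *If $\sum_tb_t<\infty$, then $\{b_t\}$ is adequate for every $\mu$.*

(ii) *If $\sum_tb_t=\infty$ and $b_t\to0$, then $\{b_t\}$ is adequate for $\mu$ iff $\mu$ is not singular with respect to Lebesgue measure.*

(iii) *If $0<\limsup_tb_t<\infty$, then $\{b_t\}$ is adequate for $\mu$ iff $\mu$ is absolutely continuous.*

(iv) *If $\limsup_tb_t=\infty$ and $\sup_tb_t^{1/t}<\infty$, then $\{b_t\}$ is adequate for $\mu$ iff $\mu$ is $p$-regular.*

Part (i) follows from Kamihigashi's theorem and is included to complete the classification. Part (ii) shows that summability cannot be relaxed at all for singular shocks, while any absolutely continuous component relaxes it. In parts (iii) and (iv), the losses need not tend to zero.

**Remark 3.2.** For a smooth concave illustration, let $\bar x_0=1$, $a_0=0$, $a_t=1/t$, and

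$$
v_t(y,z,\omega)=a_t(\xi_t+\ln y)+a_{t+1}(1-z),\qquad y,z\in[1/2,2].
$$

The path $x_t^*\equiv1$ is optimal because $\ln x+1-x\le0$ and $a_t\to0$. For $\epsilon\le1/2$ we have $\epsilon/(2t)\le w_t(\epsilon)\le2/t$, so no summable bound exists. Part (ii) applies with $p=2$ whenever $\mu$ is not singular and has finite variance.

The next result dispenses with (3.2). It allows every scaled-down path to have return $-\infty$.

**Theorem 3.2.** (i) *Let $p=1$. TVC (2.3) holds for every problem and path satisfying Assumptions 2.1–2.4 and 3.1 iff $\mu$ is 1-regular.*

(ii) *If $p>1$ and $\mu$ is a nondegenerate normal distribution, then Assumptions 2.1–2.4 and 3.1 imply TVC (2.3).*

*In both positive cases, $q_t\le CR_{t+1}$ for all $t$, where $C$ depends only on $\mu$, $p$, and $\kappa$.*

Thus, under Assumptions 2.1–2.3 and 3.1 with a 1-regular shock, $\sum_tE|v_t^*|<\infty$ is enough for the STVC.

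The last result of this section shows that under concavity even discrete shocks help.

**Theorem 3.3.** *Let $p,r\in(1,\infty]$, and let $\{b_t\}\subset\mathbb R_+$ satisfy $\sum_tb_t=\infty$ and $b_t\to0$. Within the class of problems in which every $v_t(\cdot,\cdot,\omega)$ is concave, $\{b_t\}$ is adequate for $\mu$ iff $\mu$ is not a point mass.*

**Remark 3.3.** If either Assumption 2.4 or Assumption 3.1 is omitted, the STVC can fail with bounded $\{b_t\}$, whatever $\mu$ is. See the end of Section A.6.

## 4 Applications

Assumptions 2.1 and 2.2 are maintained in this section.

### 4.1 Capital Quality Shocks

Suppose the shock multiplies the stock, and more stock is never harmful.

**Assumption 4.1.** For $t\in\mathbb N$, $v_t(y,z,\omega)=U_t(e^{\xi_t}y,z,\omega_0)$, where $U_t(\lambda y,z,\omega_0)$ is nondecreasing in $\lambda>0$.

**Proposition 4.1.** *Let Assumption 4.1 hold, and suppose $\sum_t\|v_t^*\|_p<\infty$. Then TVC (2.3) holds if $p=1$ and $\mu$ is 1-regular, or if $p>1$ and $\mu$ is nondegenerate normal.*

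The state spaces are arbitrary here, and fixed costs and increasing returns are allowed. The counterexamples used for Theorems 3.1 and 3.2 satisfy Assumption 4.1, so those characterizations remain exact within this class of models.

### 4.2 Growth with General Utility

Let $\beta>0$, $\delta\in[0,1]$, $\rho\ge0$, $Z_0>0$, and $\ln Z_t=\rho\ln Z_{t-1}+\xi_t$. Let $B_t=\mathbb R$ and

$$
v_t(y,z,\omega)=\beta^tu(Z_tf(y)+(1-\delta)y-z)
$$

if $y$, $z$, and consumption are nonnegative, with $v_t=-\infty$ otherwise. Write $c_t^*$ for optimal consumption.

**Assumption 4.2.** (i) $u:\mathbb R_+\to[-\infty,\infty)$ is nondecreasing, and is finite and differentiable on $(0,\infty)$.

(ii) $f:\mathbb R_+\to\mathbb R_+$ is Borel, and there is $\gamma>0$ such that $f(\lambda y)\ge\lambda^\gamma f(y)$ for all $y\ge0$ and $\lambda\in(0,1)$.

(iii) There is $\chi\ge0$ such that for all $t$, almost surely, $c_t^*>0$ and $(1-\delta)x_t^*\le\chi Z_tf(x_t^*)$.

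Condition (ii) bounds the elasticity of $f$ and permits increasing returns. The last inequality in (iii) holds if $\delta=1$ or if the capital–output ratio is bounded. The STVC takes the form

$$
\lim_{t\uparrow\infty}\beta^tE[u'(c_t^*)x_{t+1}^*]=0. \tag{4.1}
$$

**Proposition 4.2.** *Let Assumption 4.2 hold with $\delta=1$, and suppose $\sum_t\beta^t\|u(c_t^*)\|_p<\infty$. Then (4.1) holds if $p=1$ and $\mu$ is 1-regular, or if $p>1$ and $\mu$ is nondegenerate normal.*

Unlike Kamihigashi (2005), this result restricts the shocks. In exchange, $u$ need not be bounded or CRRA, and neither $u$ nor $f$ need be concave. The next result allows partial depreciation and bounded shocks.

**Proposition 4.3.** *Let Assumption 4.2 hold with $u$ and $f$ concave. Let $p,r\in(1,\infty]$, let $\mu$ be $p$-regular, and suppose $\sum_t\beta^t\|u(c_t^*)\|_p<\infty$. Suppose that for some $\lambda\in(0,1)$ and $C<\infty$,*

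$$
\forall t\in\mathbb N,\qquad\|u(c_t^*)-u(\lambda c_t^*)\|_r\le C^t.
$$

*Then (4.1) holds.*

No relation between $C$ and $\beta$ is required.

## 5 Concluding Remarks

The summability condition comes from comparing the optimal path with a permanently smaller one. When shocks can substitute for the stock, the reduction need only be temporary. Under Assumptions 2.1–2.4 and 3.1 with $p,r>1$, Theorem 3.1 determines exactly what this gains for bounds of at most exponential growth. Under the same assumptions with $p=1$, Theorem 3.2 determines exactly when no bound is needed.

Two questions remain open. For $p>1$, we have not characterized the distributions under which the bound can be dropped. For concave problems, we have obtained the exact condition only for bounds tending to zero.

## A Proofs

Sections A.1 and A.2 prove Theorem 2.1. Section A.3 constructs offsets, and Section A.4 prepares the counterexamples. The remaining sections prove the results of Sections 3 and 4.

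### A.1 General Results

Let Assumptions 2.1–2.4 hold, and fix an $\epsilon$-offset. Each $\phi_n$ is $\mathcal F_t/\mathcal F_t$-measurable for every $t$ and leaves every set in $\mathcal F_{n-1}$ invariant. Since singletons are measurable, $x_n^*\circ\phi_n=x_n^*$. By Fubini's theorem,

$$
E[Y\circ\phi_n]=E[\ell_n(\xi_n)Y]\qquad(Y\in L^p). \tag{A.1}
$$

Applying this to $|Y|$ shows that $Y\mapsto Y\circ\phi_n$ is continuous from $L^p$ to $L^1$. For $T\ge n$ and $C\in\mathcal F_n$, put

$$
d_n=\|\ell_n-1\|_{p'},\qquad Y_{n,T}=\sum_{t=n}^T(v_t^*-Ev_t^*),\qquad D_{n,T}(C)=E[1_C(Y_{n,T}-Y_{n,T}\circ\phi_n)].
$$

By Assumption 2.4, $D_n(C)\equiv\lim_TD_{n,T}(C)$ exists and is finite.

**Lemma A.1.** *If $C\in\mathcal F_n$ and $C\subset N\in\mathcal F_{n-1}$, then*

$$
|D_{n,T}(C)|\le(2+d_n)\|1_N\|_{p'}R_n,\qquad0\le D_n(C)\le d_n\|1_N\|_{p'}R_n.
$$

*Proof.* The set $N$ is invariant under $\phi_n$ and independent of $\xi_n$. By (A.1),

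$$
|D_{n,T}(C)|\le E[1_N(1+\ell_n(\xi_n))|Y_{n,T}|],\qquad D_{n,T}(N)=E[1_N(1-\ell_n(\xi_n))Y_{n,T}].
$$

Hölder's inequality and independence give the first claim, and also $D_n(N)\le d_n\|1_N\|_{p'}R_n$.

For any $C'\in\mathcal F_n$, define $x_t=x_t^*\circ\phi_n$ on $C'$ for $t>n$, and $x_t=x_t^*$ otherwise. This path is adapted. By Assumption 2.3, $v_t(x_t,x_{t+1})\ge v_t^*\circ\phi_n$ on $C'$ for all $t\ge n$. Hence the path is feasible, and for $T\ge n$ the sum in (2.2) is at least $-D_{n,T}(C')$. Optimality gives $D_n(C')\ge0$. Taking $C'=C$ and $C'=N\setminus C$ yields $0\le D_n(C)\le D_n(N)$. □

**Lemma A.2.** *Suppose the offset satisfies (2.6) and (2.7), and $\sum_{t>s}J_{s,t}R_t<\infty$. Then there is an adapted path with $x_t=x_t^*$ for $t\le s$, $x_{s+1}=(1-\epsilon)x_{s+1}^*$, $Ev_t(x_t,x_{t+1})>-\infty$ for $t>s$, and*

$$
\limsup_{T\uparrow\infty}\sum_{t=s+1}^T[Ev_t^*-Ev_t(x_t,x_{t+1})]\le\epsilon\Lambda_s. \tag{A.2}
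$$

*Proof.* Let $C_n=N_{s,n-1}\cap A_n$ for $n>s$. The sets $C_{s+1},\dots,C_t,N_{s,t}$ belong to $\mathcal F_t$ and partition $\Omega$. For $t\ge s$, define

$$
x_{t+1}=\begin{cases}(1-\epsilon)x_{t+1}^*&\text{on }N_{s,t},\\ x_{t+1}^*\circ\phi_n&\text{on }C_n,\quad s<n\le t.\end{cases}
$$

This gives an adapted path. On $C_n$ we have $v_t(x_t,x_{t+1})\ge v_t^*\circ\phi_n$, by (2.5) if $t=n$ and by Assumption 2.3 if $t>n$. Thus for $t>s$, almost surely,

$$
v_t^*-v_t(x_t,x_{t+1})\le\epsilon1_{N_{s,t}}w_t(\epsilon)+\sum_{n=s+1}^t1_{C_n}(v_t^*-v_t^*\circ\phi_n).
$$

The right-hand side has an integrable positive part, so $Ev_t(x_t,x_{t+1})>-\infty$. Taking expectations and summing,

$$
\sum_{t=s+1}^T[Ev_t^*-Ev_t(x_t,x_{t+1})]\le\epsilon\sum_{t=s+1}^Tb_{s,t}+\sum_{n=s+1}^TD_{n,T}(C_n).
$$

Lemma A.1 with $N=N_{s,n-1}$ and (2.7) give

$$
|D_{n,T}(C_n)|\le2J_{s,n}R_n,\qquad D_n(C_n)\le\epsilon J_{s,n}R_n.
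$$

Both inequalities are trivial if $A_n=\emptyset$. By dominated convergence, $\sum_{n=s+1}^TD_{n,T}(C_n)$ tends to $\sum_{n>s}D_n(C_n)$, which is at most $\epsilon\sum_{n>s}J_{s,n}R_n$. This proves (A.2). □

### A.2 Proof of Theorem 2.1

For each $\epsilon$ covered by the hypothesis, we claim that

$$
Ev_s(x_s^*,(1-\epsilon)x_{s+1}^*)-Ev_s^*\le\epsilon\Lambda_s. \tag{A.3}
$$

This is trivial if the left-hand side is $-\infty$. Otherwise the path of Lemma A.2 is feasible, and (A.3) follows from (2.2) and (A.2). Dividing by $\epsilon$ and letting $\epsilon\downarrow0$ gives (2.8).

In the concave case, take the path $\{x_t\}$ of Lemma A.2 for the single given $\epsilon$. For $\alpha\in(0,1)$, concavity shows that $\{(1-\alpha)x_t^*+\alpha x_t\}$ has all the properties in Lemma A.2 with $\alpha\epsilon$ in place of $\epsilon$. Thus (A.3) holds for $\alpha\epsilon$, and we let $\alpha\downarrow0$. □

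### A.3 Construction of Offsets

Call $\psi:\mathbb R\to\mathbb R$ *admissible* if it has properties (a) and (b) of an offset, and denote the density in (b) by $\ell$.

**Lemma A.3.** *Let Assumptions 2.1–2.4 and 3.1 hold, and let $J\ge0$ and $\pi\in[0,1)$. Suppose that for all small $\epsilon>0$, or for one $\epsilon\in(0,\bar\epsilon]$ if returns are concave, there is an admissible $\psi$ with*

$$
\|\ell-1\|_{p'}\le J\epsilon,\qquad\mu\{a:a-\psi(a)<\kappa\epsilon\}\le\pi. \tag{A.4}
$$

(i) *If $p,r>1$ and (3.2) holds, then for all $s$,*

$$
q_s\le\sum_{j=1}^\infty\pi^{j/r'}b_{s+j}+\frac{1+J}{1-\pi^{1/p'}}\sup_{t>s}R_t. \tag{A.5}
$$

(ii) *If $\pi=0$, then $q_s\le(1+J)R_{s+1}$ for all $s$. This holds for any $p\ge1$ and without (3.2).*

*Proof.* Let $\psi_t=\psi$. Let $A_t$ be the intersection of $\{\xi_t-\psi(\xi_t)\ge\kappa\epsilon\}$ with the set on which (3.1) holds. By Assumptions 2.3 and 3.1, this is an $\epsilon$-offset. By independence, $P(N_{s,t})\le\pi^{t-s}$ for $t>s$.

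For (i), Hölder's inequality allows us to apply Theorem 2.1 with

$$
b_{s,t}=\pi^{(t-s)/r'}b_t,\qquad J_{s,t}=(1+J)\pi^{(t-s-1)/p'},
$$

where $0^0=1$. For (ii), $N_{s,t}$ is null for $t>s$. Take $b_{s,t}=0$, $J_{s,s+1}=1+J$, and $J_{s,t}=0$ for $t>s+1$. □

**Lemma A.4.** *Let $H$ be a Borel set with $m=\mu(H)>0$ such that $\nu=\mu(\cdot\,|H)$ has a continuous distribution function $G$. Let $k:[0,1]\to\mathbb R_+$ be $M$-Lipschitz, zero at $0$ and $1$, and positive in between. For $0<\theta\le1/(2M)$, there is an admissible $\psi$ such that $\psi(a)<a$ for $\nu$-almost all $a$ and*

$$
\|\ell-1\|_{p'}\le2\theta\|k'\|_{p'}. \tag{A.6}
$$

*If in addition $\eta\in[0,1/3)$ and $\nu$ has a density bounded by $k\circ G$ almost everywhere on $\{\eta\le G\le1-\eta\}$, then*

$$
\mu\{a:a-\psi(a)\ge\theta/2\}\ge m(1-3\eta). \tag{A.7}
$$

*Proof.* The function $h(u)=u-\theta k(u)$ is an increasing bijection of $[0,1]$ with $1/2\le h'\le3/2$ almost everywhere. Let $Q(u)=\min\{a:G(a)\ge u\}$ for $u\in(0,1)$, so that $G(Q(u))=u$. Define $\psi=Q\circ h\circ G$ on $H_0=H\cap\{0<G<1\}$, and let $\psi$ be the identity elsewhere. On $H_0$ we have $G(\psi(a))<G(a)$, and hence $\psi(a)<a$.

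Under $\nu$, $G$ is uniformly distributed, so $h\circ G$ has density $g=1/(h'\circ h^{-1})$. Since $Q$ carries Lebesgue measure to $\nu$ and $G\circ Q$ is the identity, $\psi$ carries $\nu$ to the measure with $\nu$-density $g\circ G$. Thus $\ell=g\circ G$ on $H$ and $\ell=1$ off $H$. Moreover, $|g\circ h-1|=\theta|k'|/h'$. This gives (A.6) if $p'=\infty$. If $p'<\infty$, then

$$
\|\ell-1\|_{p'}^{p'}=m\theta^{p'}\int_0^1|k'|^{p'}(h')^{1-p'}\,du\le(2\theta)^{p'}\|k'\|_{p'}^{p'}.
$$

For (A.7), let $a\in H_0$ and $u=G(a)\in[2\eta,1-\eta]$. Such points have $\mu$-measure $m(1-3\eta)$. Since $h(u)\ge u/2$, $G$ maps $[\psi(a),a]$ into $[h(u),u]\subset[\eta,1-\eta]$. On $[h(u),u]$ we have $k\le k(u)+M\theta k(u)\le2k(u)$. Therefore

$$
\theta k(u)=G(a)-G(\psi(a))\le2k(u)(a-\psi(a)).
$$

Dividing by $2k(u)>0$ completes the proof. □

### A.4 Tools for Counterexamples

Let $\mathcal W$ be the convex cone of nondecreasing $C^\infty$ functions on $\mathbb R$ whose derivatives have compact support.

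**Lemma A.5.** *Let $p\in[1,\infty]$. If $\mu$ is not $p$-regular, then for each $n\in\mathbb N$ there is $W^n\in\mathcal W$ with $\int(W^n)'d\mu=1$ and $\|W^n\|_{L^p(\mu)}\le2^{-n}$.*

*Proof.* If the conclusion fails, there is $I<\infty$ such that

$$
\forall W\in\mathcal W,\qquad\int W'd\mu\le I\|W\|_{L^p(\mu)}. \tag{A.8}
$$

We show that $\mu$ is then $p$-regular.

If $p=\infty$, take $W(-\infty)=0$ to obtain $\int W'd\mu\le I\int W'(a)\,da$. Every nonnegative test function is such a $W'$, so $\mu$ has a density bounded by $I$.

If $p<\infty$, define on $L^p(\mu)$

$$
\Theta(Y)=\inf_{W\in\mathcal W}\Big\{I\|Y+W\|_p-\int W'd\mu\Big\}.
$$

By (A.8), $|\Theta(Y)|\le I\|Y\|_p$. The functional $\Theta$ is sublinear, and $\Theta(-W)\le-\int W'd\mu$ for $W\in\mathcal W$. The Hahn–Banach theorem gives a linear functional below $\Theta$. It is bounded, so it has the form $Y\mapsto-\int gY\,d\mu$ with $g\in L^{p'}(\mu)$. Hence $\int W'd\mu\le-\int gW\,d\mu$ on $\mathcal W$.

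Since $\mathcal W$ contains all constants, $\int g\,d\mu=0$. Fubini's theorem now gives

$$
\int W'd\mu\le\int W'(a)\Phi(a)\,da,\qquad\Phi(a)\equiv\int_{(-\infty,a]}g\,d\mu.
$$

Thus $\mu$ has a density $F'\le\Phi$. Let $g^*$ be the nonincreasing function on $(0,1)$ whose distribution is that of $g$ under $\mu$, and let $K(u)=\int_0^ug^*$. Then $K$ is concave, $K(0)=K(1)=0$, and $K'\in L^{p'}$. The integral of $g$ over a set of measure $u$ is at most $K(u)$, so $\Phi\le K\circ F$. This proves (3.3). □

In all counterexamples, $\Omega_0$ is a point, $B_t=\mathbb R$, $\bar x_0=1$, and $\bar\epsilon=1/2$. Returns equal $-\infty$ wherever they are not specified. We use

$$
-\ln(1-\epsilon)\le2\epsilon\qquad(0<\epsilon\le1/2). \tag{A.9}
$$

In particular, Assumption 4.1 implies Assumptions 2.3 and 3.1 with $\kappa=2$.

**Lemma A.6.** *For any $\{W_t\}_{t\in\mathbb N}\subset\mathcal W$, there is a problem satisfying Assumptions 2.1 and 4.1 in which $x_t^*\equiv1$ is optimal and, for all $t\in\mathbb N$ and $\epsilon\in(0,1/2]$,*

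$$
v_t^*=W_t(\xi_t),\qquad w_t(\epsilon)\le2\sup W_t',\qquad q_{t-1}=\int W_t'\,d\mu.
$$

*Proof.* For $y,z>0$, define

$$
\Delta_t(z)=\int[W_t(a)-W_t(a+\ln z)]\,d\mu(a),\qquad\Gamma_t(z)=2^{-t}\big(1-e^{-2^t\Delta_{t+1}(z)}\big),
$$

$$
v_t(y,z,\omega)=W_t(\xi_t+\ln y)+\Gamma_t(z),
$$

omitting the first term of $v_t$ when $t=0$. Each of these functions is bounded, $\Gamma_t(1)=0$, and $\Gamma_t\le\min\{\Delta_{t+1},2^{-t}\}$. On any feasible path, $x_t$ is independent of $\xi_t$. The sum in (2.2) therefore equals

$$
\sum_{t=1}^TE[\Gamma_{t-1}(x_t)-\Delta_t(x_t)]+E\Gamma_T(x_{T+1})\le2^{-T}.
$$

Hence $x_t^*\equiv1$ is optimal. The bound on $w_t$ follows from (A.9) and $\Gamma_t(1-\epsilon)\ge0$. Finally, $q_{t-1}=-\Gamma_{t-1}'(1)=\int W_t'\,d\mu$. □

### A.5 Proof of Theorem 3.1

*Part (i).* Apply Theorem 2.1 with $A_t=\emptyset$, $J_{s,t}=0$, and $b_{s,t}=b_t$.

*Sufficiency in (ii) and (iii).* Let $m_0>0$ be the mass of the absolutely continuous part of $\mu$. Choose a Borel set $H$ that is null for the singular part and on which the density of the absolutely continuous part is bounded. Its mass $m$ can be taken arbitrarily close to $m_0$. Let $M_0$ bound the density of $\mu(\cdot\,|H)$. For $\eta\in(0,1/3)$, apply Lemma A.4 with $\theta=2\kappa\epsilon$ and

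$$
k(u)=M_0\min\{1,\ u/\eta,\ (1-u)/\eta\}. \tag{A.10}
$$

It follows that for every $\pi\in(1-m_0,1)$, there is a finite $J$ such that (A.4) holds for all small $\epsilon$. By (A.5) and (2.4),

$$
\limsup_sq_s\le\frac{\pi^{1/r'}}{1-\pi^{1/r'}}\limsup_tb_t.
$$

In (ii), the right-hand side is zero. In (iii), $m_0=1$, and we let $\pi\downarrow0$.

*Sufficiency in (iv).* Take $H=\mathbb R$ and $\eta\in(0,1/3)$. If $p=\infty$, use (A.10), for which $\|k'\|_1=2M_0$. If $p<\infty$, note that $K$ in (3.3) is positive on $(0,1)$, being concave, nonnegative, and not identically zero. Let $k=K$ on $[\eta,1-\eta]$, and interpolate linearly to zero at both ends. Then $k$ is Lipschitz, and $\|k'\|_{p'}\le\|K'\|_{p'}$ by Jensen's inequality.

In either case, Lemma A.4 with $\theta=2\kappa\epsilon$ gives (A.4) for all small $\epsilon$, with $\pi=3\eta$ and with $J$ independent of $\eta$. Since $b_t\le C^t$ for some $C$, the first term of (A.5) tends to zero as $\eta\downarrow0$ for each fixed $s$. Hence $q_s\le(1+J)\sup_{t>s}R_t$, which tends to zero.

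*Necessity in (iii).* If $\mu$ is not absolutely continuous, there is a compact Lebesgue-null set $S$ with $\mu(S)>0$. Since $S$ has neighborhoods of arbitrarily small Lebesgue measure, there are $W_t\in\mathcal W$ with

$$
0\le W_t\le2^{-t},\qquad W_t'\le b_t/2,\qquad W_t'=b_t/2\ \text{ on }S.
$$

The problem of Lemma A.6 satisfies all the hypotheses, but $q_{t-1}\ge\mu(S)b_t/2$. Thus (2.3) fails.

*Necessity in (iv).* If $\mu$ is not $p$-regular, take $W^n$ from Lemma A.5. Choose $t_1<t_2<\cdots$ with $b_{t_n}\ge2\sup(W^n)'$. Set $W_{t_n}=W^n$, and $W_t=0$ at all other dates. The problem of Lemma A.6 satisfies all the hypotheses, but $q_{t_n-1}=1$ for all $n$.

*Necessity in (ii).* Let $\mu$ be singular. We construct long blocks of periods during which a small reduction of the stock is likely to persist.

Put $\tilde b_t=\min\{b_t,1\}/2$. Choose $0=s_0<s_1<\cdots$ such that $\sum_{s_n<t<s_{n+1}}\tilde b_t\ge2$ for all $n$. Fix $n$, and write $s=s_n$ and $\bar s=s_{n+1}-1$. By singularity, there is a compact Lebesgue-null set $S$ with $\mu(S)^{\bar s-s}\ge1/2$.

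Let $\gamma_{\bar s}=2^{-n}/(\bar s-s)$. For $t=\bar s,\dots,s+1$ in turn, choose $\gamma_{t-1}\in(0,\gamma_t]$ so that

$$
S_t=S+[-\gamma_{t-1},\gamma_{t-1}]
$$

has Lebesgue measure at most $\gamma_t$. Let $M_t(a)$ be the Lebesgue measure of $S_t\cap(-\infty,a]$. Then $M_t$ is nondecreasing and 1-Lipschitz, with values in $[0,\gamma_t]$. For $y,z>0$, define

$$
\begin{aligned}
v_s(y,z,\omega)&=\min\{-\ln z,\gamma_s\}&&\text{if }z\le1,\\
v_t(y,z,\omega)&=\tilde b_tM_t(\xi_t+\ln y)&&\text{if }\ln z\le M_t(\xi_t+\ln y),\quad s<t\le\bar s.
\end{aligned}
$$

Doing this for every $n$ defines a problem satisfying Assumptions 2.1 and 4.1.

For $a\le0$, let $\zeta_{s+1}(a)=a$ and $\zeta_{t+1}(a)=M_t(\xi_t+\zeta_t(a))$ for $s<t\le\bar s$. Define $x_t^*=\exp\zeta_t(0)$ for $s<t\le\bar s+1$. This path is feasible. Each $\zeta_t$ is nondecreasing in $a$, and $0\le\zeta_t(0)\le\gamma_{t-1}$.

Suppose $-\gamma_s\le a\le0$ and $\xi_{s+1},\dots,\xi_{\bar s}\in S$. Then $\zeta_t(a)=\zeta_t(0)+a$ for $s<t\le\bar s+1$. This follows by induction, because $\xi_t+\zeta_t(a)$ and $\xi_t+\zeta_t(0)$ both lie in $[\xi_t-\gamma_{t-1},\xi_t+\gamma_{t-1}]$, where $M_t$ has slope one. The event in question has probability at least $1/2$. Together with monotonicity in $a$, this gives

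$$
\forall a\le0,\qquad\sum_{t=s+1}^{\bar s}\tilde b_tE[\zeta_{t+1}(0)-\zeta_{t+1}(a)]\ge\min\{-a,\gamma_s\}. \tag{A.11}
$$

On any feasible path, induction shows that almost surely $\ln x_t\le\zeta_t(\ln x_{s+1})$ and

$$
v_t(x_t,x_{t+1})\le\tilde b_t\zeta_{t+1}(\ln x_{s+1})\qquad(s<t\le\bar s).
$$

Since $x_{s+1}$ is independent of $\xi_{s+1},\dots,\xi_{\bar s}$, (A.11) yields

$$
\sum_{t=s}^{\bar s}[Ev_t(x_t,x_{t+1})-Ev_t^*]\le0.
$$

This holds for every block, so $\{x_t^*\}$ is optimal.

The optimal returns in block $n$ are nonnegative, and their suprema sum to at most $2^{-n}$. Thus Assumption 2.4 holds for every $p$. Since $M_t$ is 1-Lipschitz, the pair $((1-\epsilon)x_t^*,(1-\epsilon)x_{t+1}^*)$ satisfies the period-$t$ constraint. By (A.9), $w_t(\epsilon)\le2\tilde b_t\le b_t$ for $s<t\le\bar s$, while $w_s(\epsilon)\le0$. Hence (3.2) holds. But $q_{s_n}=1$ for all $n$. □

### A.6 Proofs of Theorems 3.2 and 3.3

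*Theorem 3.2(i).* If $\mu$ is 1-regular, apply Lemma A.4 with $H=\mathbb R$, $k=K$, $\eta=0$, and $\theta=2\kappa\epsilon$. This gives (A.4) with $\pi=0$ and $J=4\kappa\|K'\|_\infty$, so Lemma A.3(ii) applies.

If $\mu$ is not 1-regular, use Lemma A.6 with $W_t=W^t$ from Lemma A.5. Then $\sum_tE|v_t^*|<\infty$, but $q_t=1$ for all $t$.

*Theorem 3.2(ii).* Let $\mu$ have variance $\sigma^2$, and let $\zeta$ be the standardized shock. Take $\psi(a)=a-\kappa\epsilon$ and $\theta=\kappa\epsilon/\sigma$. Then $\ell=\exp(-\theta\zeta-\theta^2/2)$. For $\theta\le1$, the mean value theorem gives

$$
|\ell-1|\le\theta(1+|\zeta|)e^{|\zeta|}.
$$

Since $p'<\infty$, (A.4) holds with $\pi=0$ and a finite $J$. Apply Lemma A.3(ii). □

*Theorem 3.3.* Suppose $\mu$ is not a point mass. If it has atoms $a_1<a_2$, let $\psi(a_2)=a_1$, and let $\psi$ be the identity elsewhere. Otherwise $\mu$ has a nonzero atomless part. In that case apply Lemma A.4 with $H$ the complement of the atoms, $k(u)=u(1-u)$, and $\theta=1/2$.

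In both cases $\psi$ is admissible and $\mu\{a:\psi(a)<a\}>0$. Thus (A.4) holds for some $\epsilon\in(0,\bar\epsilon]$, $\pi<1$, and $J<\infty$. By concavity, Lemma A.3(i) applies. Since $b_t\to0$, (A.5) gives (2.3).

Now let $\mu$ be the point mass at $a_0$. Set $b_0=0$ and

$$
v_t(y,z,\omega)=b_t(y-1)+y-z\qquad\text{if }0\le z\le y\le1\text{ and }\xi_t\ge a_0, \tag{A.12}
$$

omitting the condition on the shock when $t=0$. These returns are concave and satisfy Assumption 2.3. Assumption 3.1 holds because the right-hand side of (3.1) is $-\infty$ almost surely.

Feasible paths are almost surely nonincreasing, and their expected return through period $T$ is

$$
1-Ex_{T+1}-\sum_{t=1}^Tb_t(1-Ex_t).
$$

Since $\sum_tb_t=\infty$, this tends to $-\infty$ unless $x_t\equiv1$ almost surely. Thus $x_t^*\equiv1$ is optimal. Almost surely $v_t^*=0$ and $w_t(\epsilon)=b_t$, but $q_t=1$ for all $t$. □

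*Remark 3.3.* Without Assumption 2.4, use Lemma A.6 with $W_t=W$ for all $t$, where $\int W'd\mu>0$. Without Assumption 3.1, use (A.12) with $b_t=1$ for $t\in\mathbb N$ and delete the condition on the shock.

### A.7 Proofs of Propositions 4.1–4.3

In each proposition, the summability hypothesis implies Assumption 2.4. Proposition 4.1 follows from Theorem 3.2 and the observation after (A.9).

In the growth model, Assumption 2.3 holds because $\rho\ge0$, $f\ge0$, and $u$ is nondecreasing. Take $\kappa>\gamma+\chi$. For all small $\epsilon$,

$$
(1-\epsilon)^\gamma-\chi\epsilon\ge e^{-\kappa\epsilon}.
$$

By Assumption 4.2(ii) and (iii), it follows that

$$
Z_tf((1-\epsilon)x_t^*)+(1-\delta)(1-\epsilon)x_t^*\ge e^{-\kappa\epsilon}Z_tf(x_t^*)+(1-\delta)x_t^*.
$$

This gives Assumption 3.1. By Remark 2.1, (2.3) implies (4.1). Proposition 4.2 now follows from Theorem 3.2.

Under the hypotheses of Proposition 4.3, concavity and nonnegativity of $f$ imply that consumption on the scaled-down path is at least $(1-\epsilon)c_t^*$. For $\epsilon\le1-\lambda$, concavity of $u$ gives

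$$
w_t(\epsilon)^+\le\beta^t\frac{u(c_t^*)-u((1-\epsilon)c_t^*)}{\epsilon}\le\beta^t\frac{u(c_t^*)-u(\lambda c_t^*)}{1-\lambda}.
$$

Hence (3.2) holds with $b_t=\tilde C^{\,t}$ for some $\tilde C>1$, and Theorem 3.1(iv) applies. □
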